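\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ez}{\mathbb{E}_{\lambda_0}}
\newcommand{\Pz}{\mathbb{P}_{\lambda_0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nR}[1]{\|#1\|_{L^2(\R^d)}}

\begin{document}

\title{Two-sided Posterior Contraction Rates for the Quadratic Gaussian Cox Process with Adaptively Filtered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quadratic Gaussian Cox Process models a Poisson rate function on $[0,1]^d$ as the square of a Gaussian process with a random length scale. For positive $\alpha$-H\"older rate functions observed through known filters, Grant and Leslie proved contraction at rate $n^{-\alpha/(4\alpha+d)}$. We determine the contraction rate of this model, up to logarithmic factors, at every bounded rate function. The upper bound holds for all $n\ge3$, leaves exponentially small posterior mass, and allows filters chosen from past data. The lower bound matches it when the average filter is bounded below. For positive H\"older functions the rate improves to the minimax order $n^{-\alpha/(2\alpha+d)}$, and we find how the worst-case rate depends on the minimum of the function. If zeros are allowed, the model is minimax up to logarithms exactly when $\alpha\le2$. For functions with a non-negative H\"older extension to $\R^d$, the threshold is $\alpha\le3$. An absolute value link removes both thresholds.
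\end{abstract}

\section{Introduction}

Events scattered in space or time are often described by a non-homogeneous Poisson process (NHPP), whose law is determined by a rate function $\lambda\ge0$. A Gaussian Cox process (GCP) places a prior on $\lambda$ by passing a Gaussian process (GP) $g$ through a link function. The Sigmoidal GCP (SGCP) of \citet{Adams} uses a scaled logistic link, and the Quadratic GCP (QGCP) of \citet{Lloyd} takes $\lambda=g^2$. Given $n$ realisations $X_{1:n}$ generated by a rate function $\lambda_0$, the accuracy of the posterior is expressed by bounds
\begin{equation}\label{eq:form}
\Ez\,\Pi\big(\lambda:d_n(\lambda,\lambda_0)\ge\epsilon_n\mid X_{1:n}\big)\le f_n,
\end{equation}
where $d_n$ is a Hellinger-type distance.

\citet{GL} studied \eqref{eq:form} when each realisation is thinned by its own known filtering function. For $\alpha$-H\"older $\lambda_0$ bounded away from zero, their Theorem 1 gives, up to logarithms, $\epsilon_n=n^{-\alpha/(4\alpha+d)}$ and $f_n=n^{-d/(4\alpha+d)}$ for the QGCP. Their bound for the SGCP is faster, and they left open whether the difference is real. We improve their theorem in four ways.
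\begin{enumerate}
\item We identify the contraction rate of the QGCP at \emph{every} bounded $\lambda_0$, through upper and lower bounds that differ by logarithmic factors. Neither smoothness nor positivity is assumed.
\item In their setting we obtain $\epsilon_n=n^{-\alpha/(2\alpha+d)}$, up to logarithms, and $f_n=4\exp(-n^{d/(2\alpha+d)})$.
\item We compute the worst-case rate over H\"older functions with $\lambda_0\ge b$, uniformly in $b\in[0,1]$, and determine when it is minimax.
\item Our upper bounds hold for every $n\ge3$, and each filter may depend on the earlier data.
\end{enumerate}

Two features of the quadratic link have to be handled. The prior produces rate functions with zeros, at which the log-likelihood is singular. Also, $\lambda_0$ has many signed square roots, and the posterior may use any of them. We deal with both through one random perturbation of $g$ (Lemma \ref{lem:evidence}). It smooths the singularity, which gives the upper bound. It also shows that a posterior with a short length scale must be spread out, which gives the lower bound.

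The last point matters in sequential sensing, one of the applications that motivated \citet{GL}. There the region observed in each round is selected using past observations, so the realisations are dependent.

After reviewing earlier work, we set out the model in Section \ref{sec:model}. Section \ref{sec:results} contains the theorems and their proofs, and Section \ref{sec:conc} discusses their limits. The lemmas are proved in the appendices.

\subsection{Related Literature}

The method of prior mass, entropy and remaining mass is due to \citet{GGV} and \citet{GV}. It was applied to NHPPs by \citet{Belitser}, and to the SGCP by \citet{KvZ}, using the theory of rescaled GPs of \citet{VZ}. \citet{Donnet} allow vanishing intensities and predictable exposures, provided that the exposure stays close to a non-degenerate mean. Their bounds on the posterior mass are polynomial. Our general Theorem \ref{thm:general} is a version of the bracketing arguments of \citet{WS} and \citet{vdG}.

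More recent rates for Gaussian priors cover covariate-driven processes \citep{GKR,DG}, Hawkes processes \citep{MS} and Sobolev losses \citep{DFG}. These works use monotone links. Normalised squares of truncated Gaussian series appear in the study of approximate Bayesian computation by \citet{Nguyen}. We know of no earlier improvement on the QGCP theorem of \citet{GL}.

Lower bounds for GP posteriors were initiated by \citet{Castillo}, and we share his strategy of comparing prior mass with the marginal likelihood. Oracle rates for priors with a tuning parameter were obtained in other models by \citet{SV} and \citet{RS}.

The regularity of square roots has been studied since \citet{Glaeser}. A smooth non-negative function need not have any root with H\"older exponent above one \citep{Bony}, and \citet{RSH2} recover higher H\"older regularity under flatness conditions. Our Lemma \ref{lem:root} gives smoothness $3/2$ in $L^2$ without flatness. The minimax benchmark \eqref{eq:minimax} is the Hellinger counterpart of the pointwise rates of \citet{PR} and \citet{RSH1}. We include its proof but do not claim it as new.

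\section{Model}\label{sec:model}

\subsection{Likelihood}

Let $S=[0,1]^d$, fix $L\ge2$, and let $\lambda_0:S\to[0,L]$ be measurable. The data $X_1,X_2,\dots$ are adapted to a filtration $(\mathcal F_i)$. The filtering function $\gamma_i:S\to[0,1]$ is observed, and is jointly measurable with respect to $\mathcal F_{i-1}$ and location. Given $\mathcal F_{i-1}$, the realisation $X_i$ is an NHPP with rate $\gamma_i\lambda_0$. Deterministic filters give the model of \citet{GL}.

Put $w_n=\sum_{i\le n}\gamma_i\le n$. The likelihood and the likelihood ratio are
\[
\mathcal L_n(\lambda)=\exp\Big(-\int_Sw_n\lambda\Big)\prod_{x\in X_{1:n}}\lambda(x),
\qquad \cR_n(\lambda)=\frac{\mathcal L_n(\lambda)}{\mathcal L_n(\lambda_0)},
\]
where the product runs over all observed events. Almost surely $\mathcal L_n(\lambda_0)>0$. The posterior is $\Pi(\cA\mid X_{1:n})=Z_n^{-1}\int_\cA\cR_n\,d\Pi$, where $Z_n=\int\cR_n\,d\Pi$.

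\subsection{Prior Models}

Given an inverse length scale $l$, let $g$ be a centred GP with law $\Pi_l$ and covariance
\[
E[g(x)g(y)]=\int e^{il\xi\cdot(x-y)}\mu(\xi)\,d\xi .
\]
We assume that $\int e^{a|\xi|}\mu(\xi)d\xi<\infty$ for some $a>0$, so that $g$ has smooth paths. We also assume that $\mu$ is bounded away from zero on $[-r_0,r_0]^d$ for some $r_0\in(0,1]$. The squared exponential kernel satisfies both conditions. The second is the hypothesis of the approximation result \citep[Lemma 4.3]{VZ} underlying the earlier GCP analyses. It follows from the radial monotonicity assumed by \citet{GL} when $\mu$ is continuous at $0$.

As in that paper, $l^d$ has a Gamma prior. We use only that
\begin{equation}\label{eq:gamma}
\Pi(A\le l\le2A)\ge e^{-CA^d},\qquad \Pi(l>A)\le Ce^{-cA^d},\qquad A\ge1 .
\end{equation}
The QGCP is the prior $\lambda=g^2$. For comparison we also consider $\lambda=|g|$. In both cases $0<Z_n<\infty$ almost surely.

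\subsection{Additional Notation}

Positive constants $c,C,C_i,M$ depend only on $d$, $L$, the prior and, where it appears, $\alpha$. The values of $c$ and $C$ may change between occurrences. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $S$. We write $S_\tau=[-\tau,1+\tau]^d$ and
\[
d_n^2(\lambda,\lambda')=\frac1n\sum_{i=1}^n\big\|\sqrt{\gamma_i\lambda}-\sqrt{\gamma_i\lambda'}\big\|_2^2=\frac1n\int_Sw_n\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2 .
\]
By Cauchy--Schwarz, $d_n$ dominates the average of norms in Theorem 1 of \citet{GL}.

Let $\cW_R$ be the space of real $h\in L^2(\R^d)$ whose Fourier transform is supported in $[-R,R]^d$. Our central quantity is
\begin{equation}\label{eq:T}
T_n(\lambda_0)=\inf_{R\ge1}\ \inf_{h\in\cW_R}\Big\{n\big\||h|-\sqrt{\lambda_0}\big\|_2^2+R^d\big(1+\nR{h}^2\big)\Big\},
\qquad \epsilon_n(\lambda_0)=\sqrt{T_n(\lambda_0)/n}.
\end{equation}
It involves neither the kernel nor the hyperparameters. We have $1\le T_n\le Ln+1$, so $n^{-1/2}\le\epsilon_n\le L$.

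The norm of $\mathcal C^\alpha$ bounds the derivatives of order at most $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-H\"older constants of those of order $k$. For $b\in[0,1]$, define
\begin{align*}
\cH^\alpha(L,b)&=\{\lambda:\|\lambda\|_{\mathcal C^\alpha(S)}\le L,\ \lambda\ge b\text{ on }S\},\\
\cH^\alpha_+(L)&=\{\lambda|_S:\|\lambda\|_{\mathcal C^\alpha(\R^d)}\le L,\ \lambda\ge0\text{ on }\R^d\}.
\end{align*}

We need two standard constructions. First, a function $f\in\mathcal C^\alpha(S)$ of bounded norm has an extension of bounded norm supported in $S_1$. Fix a real Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]^d$ and equals one near $0$. For $R\ge1$, the convolution $f_R=f*R^d\phi(R\,\cdot)$ satisfies
\begin{equation}\label{eq:jackson}
f_R\in\cW_R,\qquad\nR{f_R}\le C,\qquad\|f_R-f\|_\infty\le CR^{-\alpha};
\end{equation}
see the proof of Lemma 4.3 of \citet{VZ}. Second, let $q(x)$ be twice the average of $\cos(\xi\cdot x)$ over $|\xi|_\infty\le r_0/(2d)$. Then $q\in\cW_{r_0/2}$ and $1\le q\le2$ on $S$.

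\section{Posterior Contraction Results}\label{sec:results}

The first theorem shows that $\epsilon_n(\lambda_0)$ is the contraction rate at $\lambda_0$.

\begin{theorem}\label{thm:main}
There is a constant $M$ such that, for every measurable $\lambda_0:S\to[0,L]$, every choice of filters and every $n\ge3$, the QGCP posterior satisfies
\begin{align}
\Ez\,\Pi\big(d_n(\lambda,\lambda_0)\ge M\epsilon\log^{d+1}n\mid X_{1:n}\big)&\le4e^{-n\epsilon^2}
&&\text{for all }\epsilon\in[\epsilon_n(\lambda_0),L],\label{eq:upper}\\
\Ez\,\Pi\big(\|\sqrt\lambda-\sqrt{\lambda_0}\|_2\le\delta_n\mid X_{1:n}\big)&\le4e^{-n\delta_n^2}
&&\text{for }\delta_n=\frac{\epsilon_n(\lambda_0)}{M\log^{2d+1}n}.\label{eq:lower}
\end{align}
\end{theorem}

The distances in \eqref{eq:upper} and \eqref{eq:lower} coincide for unfiltered data, and are equivalent whenever $w_n/n$ is bounded below. To state the consequences for H\"older classes, put $1/0=\infty$ and
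\begin{equation}\label{eq:minimax}
\rho_n^*(b)=\min\Big\{n^{-\frac{\alpha}{2\alpha+2d}},\ b^{-\frac d{4\alpha+2d}}\,n^{-\frac\alpha{2\alpha+d}}\Big\}.
\end{equation}
In the next two theorems $\alpha>0$, $b\in[0,1]$ and $n\ge3$ are arbitrary, and $L$ exceeds a constant depending on $\alpha$ and $d$. The constant $M$ depends on neither $b$ nor $n$.

\begin{theorem}\label{thm:holder}
Let $(\cH,\rho_n)$ be either of the pairs
\begin{align*}
\text{(i)}\quad&\cH=\cH^\alpha(L,b),&\rho_n&=\max\Big\{\rho_n^*(b),\ \min\big(n^{-\frac1{2+d}},(nb^d)^{-\frac12}\big)\Big\},\\
\text{(ii)}\quad&\cH=\cH^\alpha_+(L),&\rho_n&=\max\Big\{\rho_n^*(0),\ n^{-\frac3{6+2d}}\Big\}.
\end{align*}
For every $\lambda_0\in\cH$ and every choice of filters, the QGCP posterior satisfies
\begin{equation}\label{eq:classupper}
\Ez\,\Pi\big(d_n(\lambda,\lambda_0)\ge M\rho_n\log^{2d+1}n\mid X_{1:n}\big)\le4e^{-n\rho_n^2}.
\end{equation}
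Conversely, if $\gamma_i\equiv1$, then for each $n$ some $\lambda_0\in\cH$ satisfies
\begin{equation}\label{eq:classlower}
\Ez\,\Pi\big(d_n(\lambda,\lambda_0)\ge\rho_n/(M\log^{5d+1}n)\mid X_{1:n}\big)\ge1/2.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:abs}
(a) If $\gamma_i\equiv1$, then for every possibly randomised estimator $\hat\lambda\ge0$ there is a $\lambda_0\in\cH^\alpha(L,b)\cap\cH^\alpha_+(L)$ with $\Pz(d_n(\hat\lambda,\lambda_0)\ge\rho_n^*(b)/M)\ge1/2$.

(b) Under the prior $\lambda=|g|$, inequality \eqref{eq:upper} holds with $\epsilon=\rho_n^*(b)$, for every $\lambda_0\in\cH^\alpha(L,b)$ and every choice of filters.
\end{theorem}

Consider first a fixed $b>0$, the case of \citet{GL}. Applying \eqref{eq:jackson} to $\sqrt{\lambda_0}$ gives $\epsilon_n(\lambda_0)=O(n^{-\alpha/(2\alpha+d)})$, so the radius in \eqref{eq:upper} is $O(n^{-\alpha/(2\alpha+d)}\log^{d+1}n)$. For $\alpha=d=1$, and ignoring logarithms, the radius improves from $n^{-1/5}$ to $n^{-1/3}$. The mass outside it improves from $n^{-1/5}$ to $4\exp(-n^{1/3})$.

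Small values of $\lambda_0$ do cause a loss. By Theorem \ref{thm:abs}, $\rho_n^*$ is the minimax rate up to logarithms. Comparing it with $\rho_n$ gives the following table, again up to logarithms.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Class & QGCP rate & Minimax exactly when\\ \hline
$\cH^\alpha(L,b)$, $b>0$ fixed & $n^{-\alpha/(2\alpha+d)}$ & $\alpha>0$\\
$\cH^\alpha_+(L)$ & $n^{-\beta/(2\beta+2d)}$, $\beta=\min(\alpha,3)$ & $\alpha\le3$\\
$\cH^\alpha(L,0)$ & $n^{-\beta/(2\beta+2d)}$, $\beta=\min(\alpha,2)$ & $\alpha\le2$\\
$\cH^\alpha(L,n^{-1/(2+d)})$ & $\max(\rho_n^*,n^{-1/(2+d)})$ & $\alpha\le3/2$\\ \hline
\end{tabular}
\end{center}
For $\alpha>2$ and $b>0$, we have $\rho_n=\rho_n^*(b)$ in case (i) exactly when $n\ge b^{-(2\alpha+d-1)}$.

The upper bounds can also be used at data-dependent times. By Markov's inequality, the posterior mass in \eqref{eq:classupper} is at most $e^{-n\rho_n^2/2}$ for all $n\ge n_0$ simultaneously, except with probability at most $4\sum_{n\ge n_0}e^{-n\rho_n^2/2}$.

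\subsection{Contraction of NHPP models under general priors}

The dependence between realisations is handled entirely by the next lemma, proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
For a bounded non-random function $v\ge0$,
\[
\Ez\cR_n(v)\le1,\qquad\Ez\big[\cR_n(v)^{1/2}e^{nd_n^2(v,\lambda_0)/2}\big]=1 .
\]
If also $v>0$ and $\lambda_0\le e^\ell v$ for some $\ell\ge1$, then $\Ez\cR_n(v)^{-1/\ell}\le\exp(17n\|\sqrt v-\sqrt{\lambda_0}\|_2^2)$.
\end{lemma}

The first bound and Fubini's theorem give a familiar inequality \citep[cf.][Lemma 1]{GV}. For any non-random set $\cA$ of parameters and any $z>0$,
\begin{equation}\label{eq:barron}
\Ez\,\Pi(\cA\mid X_{1:n})\le\Pz(Z_n<z)+\Pi(\cA)/z .
\end{equation}

\begin{theorem}\label{thm:general}
Let $n\ge3$ and $K,t>0$, and let $\Pi$ be a prior on continuous rate functions. Suppose that a set $\Lambda_n$ and bounded functions $u_1,\dots,u_N\ge0$, all non-random, satisfy
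\begin{gather}
\Pz(Z_n<e^{-K})\le e^{-t},\label{eq:PM}\\
\text{each }\lambda\in\Lambda_n\text{ satisfies }0\le u_j-\lambda\le(1+u_j)/(2n)\text{ on $S$ for some }j,\label{eq:EN}\\
\Pi(\lambda\notin\Lambda_n)\le e^{-K-t}.\label{eq:RM}
\end{gather}
Then $\Ez\,\Pi\big(nd_n^2(\lambda,\lambda_0)\ge6(K+2\log N+3t+3L)\mid X_{1:n}\big)\le4e^{-t}$.
\end{theorem}

We call \eqref{eq:PM}, \eqref{eq:EN} and \eqref{eq:RM} the prior mass, entropy and remaining mass conditions. The theorem is proved in Section \ref{sec:generalproof}.

\subsection{Proof of Theorem \ref{thm:main}: Contraction of the QGCP model}\label{sec:mainproof}

Fix $\epsilon\in[\epsilon_n(\lambda_0),L]$ and put $t=n\epsilon^2$, so that $1\le t\le L^2n$. Define
\[
B_\delta=\big\{g:\big\||g|-\sqrt{\lambda_0}\big\|_2\le\delta\big\}.
\]

\subsubsection{Prior Mass Condition}

The following lemma, proved in Appendix \ref{app:evidence}, is the main step. It bounds $Z_n$ using the prior mass of a Hellinger ball, with no Kullback--Leibler condition. The positive term $cA^d$ will produce the lower bound.

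\begin{lemma}\label{lem:evidence}
Let $\delta\ge n^{-1/2}$ and $1\le A\le\bar A$. Under the QGCP, with $\Pz$-probability at least $1-e^{-n\delta^2}$,
\[
Z_n\ge\Pi(g\in B_\delta,\ A\le l\le\bar A)\,\exp\big\{cA^d-C\delta^2(\bar A^d+n\log n)\big\}.
\]
\end{lemma}

We combine it with a consequence of known small ball estimates, proved in Appendix \ref{app:ball}.

\begin{lemma}\label{lem:ball}
For $R\ge1$, $h\in\cW_R$ and $A=R/r_0$,
\[
\Pi(\|g-h\|_\infty\le1/n,\ A\le l\le2A)\ge\exp\big\{-CR^d\big(\nR{h}^2+\log^{d+1}(nR)\big)\big\}.
\]
\end{lemma}

Choose $(R,h)$ for which the expression in \eqref{eq:T} is at most $2t$. Then $\|g-h\|_\infty\le1/n$ implies $g\in B_{3\epsilon}$. Apply both lemmas with $\delta=3\epsilon$, $A=R/r_0$ and $\bar A=2A$. This gives \eqref{eq:PM} with
\begin{equation}\label{eq:K}
K=C_1t\log^{d+1}n .
\end{equation}

\subsubsection{Definition of Sieves}

For $1\le A\le p$, let
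\[
\cG_{A,p}=\Big\{g\in\mathcal C^\infty(S_1):\ \sup_{S_1}|\partial^kg|\le\kappa p^{d+1}\,|k|!\,(\kappa A)^{|k|}\text{ for all multi-indices }k\Big\},
\]
where $\kappa\ge1$ is the constant of Lemma \ref{lem:remaining} below. For the rest of this proof, set $\bar A^d=p=C_2t\log^{d+1}n$. By \eqref{eq:gamma} we can choose $C_2\ge1$ so that
\begin{equation}\label{eq:Abar}
\Pi(l>\bar A)+e^{-p}\le e^{-K-t}.
\end{equation}
Note that $\log p\le C\log n$. Write $\psi(y)=y^2$ for the link, and take $\Lambda_n=\psi(\cG_{\bar A,p})$.

\subsubsection{Entropy Condition}

The next lemma is proved in Appendix \ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
For $1\le A\le p$ and $0<\eta\le1/3$, the set $\cG_{A,p}$ is covered by at most $\exp\{CA^d\log^{d+1}(p/\eta)\}$ balls of $\|\cdot\|_\infty$-radius $\eta$.
\end{lemma}

Take $\eta=1/(4n)$, let $f_1,\dots,f_N$ be the centres for $\cG_{\bar A,p}$, and put $u_j=\psi(|f_j|+\eta)$. The link is even and convex, with $0\le\psi'\le1+\psi$ on $(0,\infty)$. Hence $\|g-f_j\|_\infty\le\eta$ implies $0\le u_j-\psi(g)\le2\eta(1+u_j)$. So \eqref{eq:EN} holds with $\log N\le Ct\log^{2d+2}n$.

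\subsubsection{Remaining Mass Condition}

Condition \eqref{eq:RM} follows from \eqref{eq:Abar} and the next lemma, proved in Appendix \ref{app:remaining}.

\begin{lemma}\label{lem:remaining}
There is a $\kappa\ge1$, depending on $\mu$ and $d$, such that $\Pi_l(g\notin\cG_{A,p})\le e^{-p}$ whenever $1\le A\le p$ and $l\le A$.
\end{lemma}

\subsubsection{Concluding the Proof}

Theorem \ref{thm:general} now gives \eqref{eq:upper}. For \eqref{eq:lower} we also need the following lemma, proved in Appendix \ref{app:inverse}.

\begin{lemma}\label{lem:inverse}
Let $1\le A\le p$ and $n^{-1/2}\le\delta\le L$. If $\cG_{A,p}\cap B_\delta$ is non-empty, then $T_n(\lambda_0)\le C\{n\delta^2+A^d\log^{3d}(np)\}$.
\end{lemma}

Keep $K$, $\bar A$ and $p$ as above, with $t=T_n(\lambda_0)$, and write $\delta=\delta_n$. We may assume $n\delta^2\ge1$, since otherwise \eqref{eq:lower} is trivial. Put $A^d=C_3n\delta^2\log^{d+1}n$. Since $\bar A^d\le Cn\log^{d+1}n$, we can fix $C_3\ge1$, independently of $M$, so that the exponent in Lemma \ref{lem:evidence} is at least $n\delta^2$.

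Now take $M$ large. Then $A\le\bar A$, and the bound in Lemma \ref{lem:inverse} is at most $CM^{-2}t<t$. Therefore $\cG_{A,p}\cap B_\delta$ is empty, and $\{g\in B_\delta\}\subset\cA_1\cup\cA_2$, where
\[
\cA_1=\{l>\bar A\}\cup\{l\le A,\ g\notin\cG_{A,p}\},\qquad \cA_2=\{g\in B_\delta,\ A\le l\le\bar A\}.
\]
By \eqref{eq:Abar} and Lemma \ref{lem:remaining}, $\Pi(\cA_1)\le e^{-K-t}$. So \eqref{eq:barron} with $z=e^{-K}$ bounds the expected posterior mass of $\cA_1$ by $2e^{-t}$. If $\Pi(\cA_2)>0$, then Lemma \ref{lem:evidence} and \eqref{eq:barron} with $z=\Pi(\cA_2)e^{n\delta^2}$ bound that of $\cA_2$ by $2e^{-n\delta^2}$. Otherwise it is zero. Since $t\ge n\delta^2$, this proves \eqref{eq:lower}. $\square$

\subsection{Proof of Theorem \ref{thm:holder}: Rates over H\"older classes}

By Theorem \ref{thm:main}, it remains to estimate $T_n$.

\subsubsection{Upper Bound}

Write $\Delta_s^2F(x)=F(x+s)-2F(x)+F(x-s)$. The threshold $\alpha=3$ comes from the following inequality, proved in Appendix \ref{app:root}.

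\begin{lemma}\label{lem:root}
If $F:\R\to[0,\infty)$ has compact support and three continuous derivatives, then for all $s>0$,
\[
\int_\R\big|\Delta_s^2\sqrt F\big|^2\le2s^3\int_\R|F'''| .
\]
\end{lemma}

It is used in Appendix \ref{app:approx}, where we prove the next lemma.

\begin{lemma}\label{lem:approx}
In both cases of Theorem \ref{thm:holder}, $T_n(\lambda_0)\le Cn\rho_n^2\log^dn$ for all $\lambda_0\in\cH$.
\end{lemma}

Taking $\epsilon=\max(\epsilon_n(\lambda_0),\rho_n)$ in \eqref{eq:upper} gives \eqref{eq:classupper}.

\subsubsection{Lower Bound}

The slow rates already occur for positive polynomials of degree one and two, as we show in Appendix \ref{app:hard}.

\begin{lemma}\label{lem:hard}
Let $\nu\in\{1,2\}$, $n^{-1/(\nu+1+d)}\le\eta\le1$ and $\lambda_0(x)=\eta^\nu+x_1^\nu$. Then $T_n(\lambda_0)\ge c\eta^{-d}\log^{-5d}n$.
\end{lemma}

In case (i), take $\nu=1$ and $\eta=\max(b,n^{-1/(2+d)})$. In case (ii), take $\nu=2$, $\eta=n^{-1/(3+d)}$ and $b=0$. Then $\lambda_0\in\cH$, using a smooth cutoff for the extension in case (ii). Moreover,
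\[
\rho_n=\max\{\rho_n^*(b),(n\eta^d)^{-1/2}\},\qquad \delta_n\ge c(n\eta^d)^{-1/2}\log^{-5d-1}n .
\]
If $\delta_n\ge2\rho_n^*(b)$, then $n\delta_n^2\ge4$ and $\delta_n\ge c\rho_n\log^{-5d-1}n$, so \eqref{eq:lower} gives \eqref{eq:classlower}. Otherwise $\rho_n^*(b)\ge c\rho_n\log^{-5d-1}n$, and we apply Theorem \ref{thm:abs}(a) to a draw from the posterior. $\square$

\subsection{Proof of Theorem \ref{thm:abs}: The minimax rate and the absolute value link}

Put $R_1=n^{1/(\alpha+d)}$, $R_2=(n/b)^{1/(2\alpha+d)}$ and $R_*=\min(R_1,R_2)$. Then
\begin{equation}\label{eq:Rstar}
n\min(R_*^{-\alpha},R_*^{-2\alpha}/b)=R_*^d=n\rho_n^*(b)^2 .
\end{equation}

(a) Let $b'=\max(b,R_*^{-\alpha})$ and $m=\lceil C_4R_*\rceil$, with $C_4\ge8$. Fix a smooth non-zero $\varphi\ge0$ supported in $(0,1)^d$. For binary arrays $\omega$ indexed by $\{0,\dots,m-1\}^d$, set
\[
\lambda_\omega(x)=b'+m^{-\alpha}\sum_j\omega_j\varphi(mx-j).
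\]
After multiplying $\varphi$ by a small constant, these functions lie in both classes and satisfy $b'\le\lambda_\omega\le b'+m^{-\alpha}\le2b'$. The Kullback--Leibler divergence of the data under $\lambda_\omega$ from the data under $b'$ is at most $n\|\lambda_\omega-b'\|_2^2/b'\le R_*^d$.

The Varshamov--Gilbert lemma provides at least $2^{m^d/8}$ arrays with pairwise Hamming distances at least $m^d/8$. For any two of them,
\[
\|\sqrt{\lambda_\omega}-\sqrt{\lambda_{\omega'}}\|_2^2\ge\|\lambda_\omega-\lambda_{\omega'}\|_2^2/(8b')\ge cm^{-2\alpha}/b'\ge c\rho_n^*(b)^2.
\]
By Fano's inequality, any rule for identifying the array has average error probability at least $1-8(R_*^d+\log2)/(m^d\log2)$. This is at least $1/2$ for large $C_4$. Applying it to the array nearest to $\hat\lambda$ proves (a).

(b) Let $R=R_*$ and $t=R^d$. Apply \eqref{eq:jackson} to $f=\lambda_0$, and take $\zeta=CR^{-\alpha}\ge\max(\|f_R-\lambda_0\|_\infty,1/n)$. Put $h=f_R+3\zeta q\in\cW_R$ and $v=h-1/n$. Then $\nR{h}\le C$ and $\zeta\le v-\lambda_0\le7\zeta$ on $S$. By \eqref{eq:Rstar},
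\[
n\|\sqrt v-\sqrt{\lambda_0}\|_2^2\le Cn\min(\zeta,\zeta^2/b)\le Ct .
\]
Lemma \ref{lem:moments} with $\ell=1$ gives $\Pz(\cR_n(v)<e^{-Ct})\le e^{-t}$. If $\|g-h\|_\infty\le1/n$, then $v\le|g|\le v+2/n$, so $\cR_n(|g|)\ge e^{-2}\cR_n(v)$. Lemma \ref{lem:ball} therefore gives \eqref{eq:PM} with $K$ as in \eqref{eq:K}. The verification of \eqref{eq:EN} and \eqref{eq:RM} in Section \ref{sec:mainproof} applies unchanged to $\psi(y)=|y|$. Theorem \ref{thm:general} completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:general}: Generic contraction in NHPPs}\label{sec:generalproof}

Put $H_j=nd_n^2(u_j,\lambda_0)$. By Lemma \ref{lem:moments}, Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:brackets}
\log\cR_n(u_j)\le-H_j+2\log N+2t\qquad\text{for all }j.
\end{equation}
Take $\lambda\in\Lambda_n$ and $j$ as in \eqref{eq:EN}, and let $I=\int w_n(u_j-\lambda)$. Since $u_j\le2(\sqrt{u_j}-\sqrt{\lambda_0})^2+2L$, we have $I\le\frac12+L+H_j/n\le2L+H_j/2$. Also $nd_n^2(u_j,\lambda)\le I$, so
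\[
nd_n^2(\lambda,\lambda_0)\le2H_j+2I\le3H_j+4L .
\]
As $\lambda\le u_j$, we have $\cR_n(\lambda)\le e^I\cR_n(u_j)$. On the event \eqref{eq:brackets} this yields
\[
\log\cR_n(\lambda)\le3L+2\log N+2t-nd_n^2(\lambda,\lambda_0)/6 .
\]
For $\lambda$ in the set appearing in the theorem, the right side is at most $-K-t$. Thus, when \eqref{eq:brackets} holds and $Z_n\ge e^{-K}$, the part of that set inside $\Lambda_n$ has posterior mass at most $e^{-t}$. These two events each fail with probability at most $e^{-t}$. Finally, by Fubini's theorem and \eqref{eq:RM},
\[
\Ez\big[1\{Z_n\ge e^{-K}\}\,\Pi(\lambda\notin\Lambda_n\mid X_{1:n})\big]\le e^K\Pi(\lambda\notin\Lambda_n)\le e^{-t}.
\]
Adding the four terms proves the theorem. $\square$

\section{Conclusion}\label{sec:conc}

The QGCP posterior contracts as fast as $\sqrt{\lambda_0}$ can be approximated by the modulus of a band-limited function, in the sense of \eqref{eq:T}. For positive H\"older functions this gives the minimax exponent, so the gap between the earlier bounds for the QGCP and the SGCP came from the analysis. Near zero the quadratic link has a real limitation. At $\lambda_0=x_1^2$ it can use the smooth root $x_1$, and Lemma \ref{lem:cutoff} gives a nearly parametric rate. Adding the constant $n^{-2/(3+d)}$ slows the rate to $n^{-3/(6+2d)}$.

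Our upper and lower bounds differ by powers of $\log n$, and we have not computed the constants. The lower bound \eqref{eq:lower} concerns the unweighted distance. Contraction in $d_n$ can be faster when the filters leave much of $S$ unobserved, and we have not determined the rate for each such sequence of filters.

\appendix

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

Apply the generating functional of the Poisson process conditionally on $\mathcal F_{n-1},\dots,\mathcal F_0$ in turn. For non-random $f\ge0$ with $\int f\lambda_0<\infty$, this gives
\[
\Ez\Big[\exp\Big(-\int w_n\lambda_0(f-1)\Big)\prod_{x\in X_{1:n}}f(x)\Big]=1 .
\]
The choices $f=v/\lambda_0$ and $f=\sqrt{v/\lambda_0}$ on $\{\lambda_0>0\}$ give the first two claims. For the third, let $\theta=1/\ell$ and $f=(\lambda_0/v)^\theta$. Then
\[
\Ez\Big[\cR_n(v)^{-\theta}\exp\Big(-\int w_nv\,\Phi\big(\sqrt{\lambda_0/v}\big)\Big)\Big]=1,\qquad\Phi(z)=z^{2+2\theta}-(1+\theta)z^2+\theta .
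\]
We have $\Phi(1)=\Phi'(1)=0$ and $\Phi''(z)\le12z^{2\theta}\le12e$ on $[0,e^{\ell/2}]$. Hence $\Phi(z)\le17(z-1)^2$ there, and the integral is at most $17n\|\sqrt v-\sqrt{\lambda_0}\|_2^2$. $\square$

\section{Proof of Lemma \ref{lem:evidence}}\label{app:evidence}

Let $\mathbb H^l$ be the reproducing kernel Hilbert space of $\Pi_l$, and let $\mu_l=l^{-d}\mu(\cdot/l)$. By Lemma 4.1 of \citet{VZ}, a real function $x\mapsto\int e^{i\xi\cdot x}a(\xi)\mu_l(\xi)d\xi$ has squared $\mathbb H^l$-norm at most $\int|a|^2\mu_l$. Fourier inversion and Plancherel's identity therefore give
\begin{equation}\label{eq:rkhs}
\|f\|_{\mathbb H^l}^2\le Cl^d\nR{f}^2,\qquad f\in\cW_{r_0l}.
\end{equation}
The Cameron--Martin formula states that, for $f\in\mathbb H^l$ and measurable $F\ge0$,
\begin{equation}\label{eq:CM}
\int F\,d\Pi_l=\int F(g+f)\exp\big\{-U_f(g)-\tfrac12\|f\|_{\mathbb H^l}^2\big\}\,d\Pi_l(g),
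\end{equation}
where $U_f(g)$ is a centred Gaussian variable, linear in $f$ and odd in $g$.

\paragraph{Step 1: a random perturbation.}
Let $J=\lfloor r_0A/(4\pi)\rfloor$, $D=(2J+1)^d\ge cA^d$ and $\sigma=11\delta$. With independent standard normal variables $\xi_k,\xi_k'$, put
\[
Y(x)=D^{-1/2}\sum_{k\in\{-J,\dots,J\}^d}\{\xi_k\cos(2\pi k\cdot x)+\xi_k'\sin(2\pi k\cdot x)\},\qquad f=\sigma qY .
\]
Write $E_f$ and $P_f$ for expectation and probability over these variables. We have $f\in\cW_{r_0A}$ and $E_f\nR{f}^2=\sigma^2\nR{q}^2$. So by \eqref{eq:rkhs}, $E_f\|f\|^2_{\mathbb H^l}\le C\bar A^d\delta^2$ for $A\le l\le\bar A$.

We claim that for every fixed continuous $g$,
\begin{equation}\label{eq:anti}
P_f(g-f\in B_\delta)\le e^{-D}.
\end{equation}
Let $\Psi=(|g-f|-\sqrt{\lambda_0})^2/\delta^2$. For $x\in S$ the density of $f(x)$ is at most $1/(\sqrt{2\pi}\sigma)$. Allowing for both signs of $g-f$, we get $E_fe^{-\Psi(x)}\le\sqrt2\,\delta/\sigma\le e^{-2}$.

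For $y\in[0,1)^d$, consider the grid $\Gamma_y=(y+\{0,\dots,2J\}^d)/(2J+1)\subset S$. By discrete Fourier orthogonality, the $D$ values of $Y$ on $\Gamma_y$ are independent. Moreover, $D\int_S\Psi$ is the average over $y$ of $\sum_{x\in\Gamma_y}\Psi(x)$. Jensen's inequality gives $E_f\exp(-D\int_S\Psi)\le e^{-2D}$. Since $g-f\in B_\delta$ means $\int_S\Psi\le1$, Markov's inequality proves \eqref{eq:anti}.

\paragraph{Step 2: change of measure.}
Let $F(g)=\cR_n(g^2)$ and $A\le l\le\bar A$, with $\Pi_l(B_\delta)>0$. By \eqref{eq:anti} and \eqref{eq:CM},
\[
e^{-D}\int F\,d\Pi_l\ge E_f\int F(g)1_{B_\delta}(g-f)\,d\Pi_l(g)
=E_f\int_{B_\delta}F(g+f)e^{-U_f(g)-\|f\|^2_{\mathbb H^l}/2}\,d\Pi_l(g).
\]
Since $B_\delta=-B_\delta$, the variable $U_f$ has mean zero under $\Pi_l(\cdot\mid B_\delta)$. Let $\cA=\{g\in B_\delta,A\le l\le\bar A\}$. We may assume $\Pi(\cA)>0$, and we put $Q=\Pi(\cdot\mid\cA)$. Apply Jensen's inequality in $(f,g)$, integrate over $l$, and apply it again. The result is
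\begin{equation}\label{eq:elbo}
Z_n\ge\Pi(\cA)\exp\big\{D-C\bar A^d\delta^2+E_QE_f\log\cR_n((g+f)^2)\big\}.
\end{equation}

\paragraph{Step 3: smoothing the logarithm.}
The last term involves the expected logarithm of a squared normal variable, which also appears in the variational bound of \citet{Lloyd}. For standard normal $\xi$ and all real $y$, we claim that
\begin{equation}\label{eq:log}
\exp\{E\log(y+\xi)^2\}\ge\max(y^2-C,c).
\end{equation}
The bound $c$ holds because $|y+\xi|$ stochastically dominates $|\xi|$. For the other bound we may assume $|y|\ge1$. By symmetry,
\[
E\log(y+\xi)^2=\log y^2+E\log|1-\xi^2/y^2| .
\]
On $\{|\xi|\le|y|/2\}$ the last integrand is at least $-2\xi^2/y^2$. On the complement, substitute $\xi=yu$. The negative part of $\log|1-u^2|$ is integrable on $\R$, so this region contributes at least $-C|y|e^{-y^2/8}\ge-C/y^2$. Thus the left side of \eqref{eq:log} is at least $y^2e^{-C/y^2}\ge y^2-C$.

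On $S$ the variance of $f(x)$ lies in $[\sigma^2,4\sigma^2]$. Rescaling \eqref{eq:log} gives
\[
E_f\log(g+f)^2\ge\log v_g,\qquad v_g=\max(g^2-C\delta^2,c\delta^2).
\]
Since $|v_g-g^2|\le C\delta^2$, we also have $E_f(g+f)^2\le v_g+C\delta^2$. Hence, whatever the data and filters,
\begin{equation}\label{eq:path}
E_f\log\cR_n((g+f)^2)\ge\log\cR_n(v_g)-Cn\delta^2 .
\end{equation}
For $g\in B_\delta$ we have $\|\sqrt{v_g}-\sqrt{\lambda_0}\|_2\le C\delta$ and $\lambda_0\le Cnv_g\le e^\ell v_g$, with $\ell=C\log n$. By Jensen's inequality and Lemma \ref{lem:moments},
\[
\Ez\exp\{-\ell^{-1}E_Q\log\cR_n(v_g)\}\le E_Q\Ez\cR_n(v_g)^{-1/\ell}\le e^{Cn\delta^2}.
\]
So $E_Q\log\cR_n(v_g)\ge-Cn\delta^2\log n$ with probability at least $1-e^{-n\delta^2}$. Combining this with \eqref{eq:elbo} and \eqref{eq:path} proves the lemma. $\square$

\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}

Lemma 4.6 of \citet{VZ} states that $-\log\Pi_l(\|g\|_\infty\le\eta)\le Cl^d\log^{d+1}(l/\eta)$ for $l\ge1$ and $\eta$ below a constant $\eta_0$. By \eqref{eq:CM}, symmetry and Jensen's inequality,
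\[
\Pi_l(\|g-h\|_\infty\le\eta)\ge e^{-\|h\|^2_{\mathbb H^l}/2}\,\Pi_l(\|g\|_\infty\le\eta).
\]
Take $\eta=\min(1/n,\eta_0/2)$ and use \eqref{eq:rkhs}. Integrating over $l\in[A,2A]$ with \eqref{eq:gamma} gives the result. $\square$

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

We use piecewise polynomials, as in Lemma 4.5 of \citet{VZ}. Put $V=\kappa p^{d+1}$ and $r=1/\lceil3d\kappa A\rceil$. Divide $S$ into cubes $I$ of side $r$ with centres $y_I$, and let $3I$ be the concentric cube of side $3r$. On $3I$ the variable $z=2\kappa A(x-y_I)$ satisfies $|z|_1\le1$. For $g\in\cG_{A,p}$, the Taylor polynomial $P_I$ of degree $m-1$ at $y_I$ therefore satisfies
\begin{equation}\label{eq:taylor}
\sup_{3I}|g-P_I|\le V2^{-m}.
\end{equation}
As a polynomial in $z$, it has at most $m^d$ coefficients, each bounded by $Vd^m$.

Take $m=\lceil\log_2(3V/\eta)\rceil\le C\log(p/\eta)$. Divide the range of each coefficient into at most $e^{Cm}$ intervals of length $\eta/(3m^d)$. Two functions whose coefficients all fall in the same intervals differ by at most $\eta$ on $S$. There are at most $\exp(Cr^{-d}m^{d+1})$ such classes. $\square$

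\section{Proof of Lemma \ref{lem:remaining}}\label{app:remaining}

The exponential moment of $\mu$ gives $\int|\xi|^{2j}\mu\le C(2j)!a^{-2j}\le C(j!)^2\kappa_0^{2j}$, with $\kappa_0=\max(1,2/a)$. For $l\le A$, the Gaussian variable $\partial^kg(x)$ thus has $L^p(\Pi_l)$-norm at most $C\sqrt p\,|k|!(\kappa_0A)^{|k|}$.

The fundamental theorem of calculus, applied in each coordinate, gives $\sup_{S_1}|f|\le\sum_{j\in\{0,1\}^d}\int_{S_1}|\partial^jf|$. By Minkowski's inequality and $(|k|+d)!\le2^{|k|+d}|k|!\,d!$, the variable
\[
\Xi=\sum_k\frac{\sup_{S_1}|\partial^kg|}{|k|!\,(4\kappa_0A)^{|k|}}
\]
has $L^p(\Pi_l)$-norm at most $C\sqrt pA^d\sum_k2^{-|k|}\le C_5p^{d+1}$. Markov's inequality gives $\Pi_l(\Xi>eC_5p^{d+1})\le e^{-p}$. Take $\kappa=\max(4\kappa_0,eC_5)$. $\square$

\section{Proof of Lemma \ref{lem:inverse}}\label{app:inverse}

We first approximate analytic functions by band-limited ones, using the classical cutoff functions of Ehrenpreis.

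\begin{lemma}\label{lem:cutoff}
Let $0<\tau\le1$. Let $G$ be real and smooth on $S_\tau$, with $|\partial_j^kG|\le Vk!\tau^{-k}$ there for every coordinate $j$ and every $k\ge0$. For each integer $m\ge1$ there is an $h\in\cW_{6m/\tau}$ with $\nR{h}\le\|G\|_{L^2(S_\tau)}$ and $\|h-G\|_2\le CV2^{-m}$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:cutoff}:}
Let $\chi_0$ be the indicator of $[-\tau/2,1+\tau/2]$ convolved with $m$ centred uniform densities of width $\tau/m$. It equals one on $[0,1]$, vanishes outside $[-\tau,1+\tau]$, and satisfies $|\chi_0^{(k)}|\le(2m/\tau)^k$ almost everywhere for $k\le m$. Put $\chi(x)=\prod_j\chi_0(x_j)$. Leibniz's rule and $k!\le m^k$ give $|\partial_j^m(\chi G)|\le V(3m/\tau)^m$. Let $h$ be the orthogonal projection of $\chi G$ onto $\cW_R$, where $R=6m/\tau$. Then $\nR{h}\le\|G\|_{L^2(S_\tau)}$, and Plancherel's identity gives
\[
\nR{\chi G-h}\le R^{-m}\sum_j\nR{\partial_j^m(\chi G)}\le CV2^{-m}.\qquad\square
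\]

\subsubsection*{Proof of Lemma \ref{lem:inverse}:}
For a polynomial $P$ of degree less than $m$, expansion in Legendre polynomials and Markov's polynomial inequality give
\begin{equation}\label{eq:markov}
\sup_{[0,1]}|P^{(k)}|\le(2m^2)^k\,m\,\|P\|_{L^2[0,1]},\qquad k\ge0.
\end{equation}
By Taylor expansion at the endpoints, $|P|\le e^2m\|P\|_{L^2[0,1]}$ within distance $m^{-2}$ of $[0,1]$. Enlarging the interval by $m^{-2}$ at each end therefore multiplies the $L^2$ norm of $P$ by at most an absolute constant.

Let $g\in\cG_{A,p}\cap B_\delta$. Use the notation of Appendix \ref{app:entropy}, with $m=\lceil\log_2(nV)\rceil\le C\log(np)$ and $\tau=r/m^2$. Let $I^+\subset3I$ be the cube $I$ enlarged by $\tau$ on each side. Applying the preceding observation in each coordinate gives $\|P_I\|_{L^2(I^+)}\le C\|P_I\|_{L^2(I)}$. With \eqref{eq:taylor}, we obtain
\[
\|g\|_{L^2(S_\tau)}^2\le\sum_I\|g\|^2_{L^2(I^+)}\le C(\|g\|_2^2+n^{-2})\le C,
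\]
because $\|g\|_2\le\sqrt L+\delta$. Since $\tau\le1/(\kappa A)$, Lemma \ref{lem:cutoff} applies to $g$. It yields $h\in\cW_R$ with $R\le CAm^3$, $\nR{h}\le C$ and $\||h|-\sqrt{\lambda_0}\|_2\le\delta+C/n$. Substituting into \eqref{eq:T} proves the lemma. $\square$

\section{Proof of Lemma \ref{lem:root}}\label{app:root}

For $\eta>0$, put $G=F+\eta$, $u=\sqrt G$ and $D=2GG''-(G')^2$. Direct differentiation gives
\[
D'=2GF''',\qquad 8u'u''=\big((G')^2/G\big)'=-D\,(1/G)'.
\]
Let $(x_0,x_1)$ be a component of $\{F'\ne0\}$. It is bounded, $(1/G)'$ has constant sign on it, and $|D|/G=2|F''|$ at its endpoints. Integrating by parts,
\[
8\int_{x_0}^{x_1}|u'u''|=\Big|\int_{x_0}^{x_1}|D|\,(1/G)'\Big|
\le2\big||F''(x_1)|-|F''(x_0)|\big|+\int_{x_0}^{x_1}\frac{|D'|}G\le4\int_{x_0}^{x_1}|F'''| .
\]
Outside these components $u'=0$. Summing over them, the function $v=u'|u'|$ satisfies $\int|v'|=2\int|u'u''|\le\int|F'''|$. For real $y,z$ we have $(y-z)^2\le2\big|y|y|-z|z|\big|$, so
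\[
\int|u'(x)-u'(x-s)|^2dx\le2\int|v(x)-v(x-s)|\,dx\le2s\int|F'''| .
\]
Finally, $\Delta_s^2u(x)=\int_0^s\{u'(x+y)-u'(x+y-s)\}dy$. Minkowski's inequality gives $\int|\Delta_s^2u|^2\le2s^3\int|F'''|$. Let $\eta\to0$ and apply Fatou's lemma. $\square$

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

We begin with a reduction. Suppose that $G=\sqrt{\lambda_0}$ on $S$ and $\nR{G}\le C$. Suppose also that, in each coordinate direction, $\nR{\Delta_s^2G}^2\le C\omega(s)$ for $0<s\le1$, where $\omega(s/2)\le2^{-\beta}\omega(s)$ for some $\beta>0$. The Fourier multiplier of $\Delta_s^2$ in direction $j$ is $-4\sin^2(s\xi_j/2)$. Hence $\int_{R\le|\xi_j|\le2R}|\hat G|^2\le C\omega(1/R)$ for $R\ge1$. Sum over dyadic ranges and over $j$, and take $h$ in \eqref{eq:T} to be the projection of $G$ onto $\cW_R$. This gives
\begin{equation}\label{eq:reduction}
T_n(\lambda_0)\le C\{n\,\omega(1/R)+R^d\},\qquad R\ge1.
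\end{equation}
Below, $\chi\ge0$ is a fixed smooth function that equals one on $S$ and is supported in $S_1$. We use $R_1,R_2,R_*$ from \eqref{eq:Rstar}. In case (i) we have $n\rho_n^2=\max\{R_*,\min(n^{1/(2+d)},1/b)\}^d$, so it suffices to prove \eqref{eq:first} and \eqref{eq:second} below.

\subsection*{Case (i): first bound}

We show that
\begin{equation}\label{eq:first}
T_n(\lambda_0)\le C\max(R_*,n^{1/(2+d)})^d .
\end{equation}
Let $\beta=\min(\alpha,2)$ and $\omega(s)=\min(s^\beta,s^{2\beta}/b)+s^2$. Extend $\lambda_0$ to a function $\tilde\lambda$ that is even and $2$-periodic in each coordinate, and put $G=\chi\tilde\lambda^{1/2}$. Then $|\Delta_s^2G-\chi\Delta_s^2\tilde\lambda^{1/2}|\le Cs$. To verify the hypothesis of \eqref{eq:reduction}, it is thus enough to prove
\begin{equation}\label{eq:line}
\int_{-1}^2|\Delta_s^2u|^2\le C\omega(s),\qquad u=\sqrt F,
\end{equation}
for every restriction $F$ of $\tilde\lambda$ to a line parallel to an axis. Such an $F$ is continuous and has bounded $\mathcal C^\beta$ norm between consecutive integers.

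Put $b'=\max(b,s^\beta)$, so that $\omega(s)=s^{2\beta}/b'+s^2$. If $b<s^\beta$, replacing $F$ by $F+s^\beta$ changes $u$ by at most $s^{\beta/2}\le\omega(s)^{1/2}$. We may therefore assume $F\ge b'$. If $\beta\le1$, then $|\Delta_s^2u|\le Cs^\beta/\sqrt{b'}$, which gives \eqref{eq:line}.

Suppose $\beta>1$, and let $y$ be the distance from $x$ to the integers. As $F$ is Lipschitz, $|\Delta_s^2u|^2\le Cs$, and the region $y\le s$ contributes at most $Cs^2$. Now let $y>s$ and $z=\min(y,F(x)^{1/\beta})$. Taylor's theorem and $F(x\pm z)\ge0$ give $z|F'(x)|\le F(x)+Cz^\beta\le CF(x)$. This is the Glaeser-type bound
\begin{equation}\label{eq:glaeser}
|F'|\le C\max(F^{1-1/\beta},F/y).
\end{equation}
Next, we have
\[
2u\Delta_s^2u=\Delta_s^2F-\sum_\pm\{u(x\pm s)-u(x)\}^2,\qquad|u(x\pm s)-u(x)|\le(s|F'|+Cs^\beta)/u .
\]
Using $F\ge s^\beta$, we deduce that
\[
|\Delta_s^2u|\le Cs^\beta F^{-1/2}+Cs^2(F')^2F^{-3/2}.
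\]
Where the first entry of the maximum in \eqref{eq:glaeser} is larger, the last term is at most $Cs^2F^{1-2/\beta}F^{-1/2}\le Cs^\beta F^{-1/2}$. Elsewhere it equals $Cs^2|F'|^{1/2}(|F'|/F)^{3/2}\le Cs^2y^{-3/2}$. Hence $|\Delta_s^2u|^2\le C(s^{2\beta}/b'+s^4y^{-3})$, and integrating over $y>s$ proves \eqref{eq:line}. Taking $R=\max(R_*,n^{1/(2+d)})$ in \eqref{eq:reduction} gives \eqref{eq:first}.

\subsection*{Case (i): second bound}

For $b>0$ we show that
\begin{equation}\label{eq:second}
T_n(\lambda_0)\le C\max(R_*,1/b)^d\log^dn .
\end{equation}
If $\alpha\le1$, then $R_*\ge n^{1/(2+d)}$ and \eqref{eq:first} suffices. Let $\alpha>1$, and apply \eqref{eq:jackson} to $f=\lambda_0$ with $R=C_6\max(R_2,1/b)$.

The function $f_R$ is entire. Its gradient $(\nabla f)*R^d\phi(R\,\cdot)$ is bounded by $C$ on $\{|\mathrm{Im}\,z|_\infty\le1/R\}$, because $\sup_{|y|_\infty\le1}\int|\phi(x+iy)|dx<\infty$. For $x\in S$ and complex $z$ with $|z-x|_\infty\le1/R$, it follows that $|f_R(z)-\lambda_0(x)|\le C/R\le b/2$, provided $C_6$ is large. The principal root $G=\sqrt{f_R}$ is therefore holomorphic and bounded by $C$ on this neighbourhood of $S$. Also $\|G-\sqrt{\lambda_0}\|_\infty^2\le CR^{-2\alpha}/b$.

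By Cauchy's estimates, Lemma \ref{lem:cutoff} applies with $\tau=1/(2R)$ and $V=C$. Taking $m=\lceil\log_2n\rceil$ gives
\[
T_n(\lambda_0)\le C(nR^{-2\alpha}/b+R^d\log^dn)\le CR^d\log^dn .
\]
Finally, $R_2^{2\alpha+d}=R_1^{\alpha+d}/b$, so $R_2>R_1$ implies $R_2\le b^{-1/\alpha}\le1/b$. Thus $R_2\le\max(R_*,1/b)$ always, and \eqref{eq:second} follows.

\subsection*{Case (ii)}

For $\alpha\le2$, use \eqref{eq:first} with $b=0$. For $\alpha>2$, let $\beta=\min(\alpha,3)$ and $G=\sqrt{\chi\lambda_0}$, using the non-negative extension of $\lambda_0$. Let $F$ be the restriction of $\chi\lambda_0$ to a line parallel to an axis.

Fix a smooth kernel $k$ supported in $[-1,1]$, with integral one and vanishing first and second moments, and put $k_s=s^{-1}k(\cdot/s)$. Convolution with $k_s$ reproduces quadratics, and convolution with $k_s'''$ annihilates them. Taylor's theorem gives $|F*k_s-F|\le C_7s^\beta$ and $|(F*k_s)'''|\le Cs^{\beta-3}$.

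Let $\chi_1\ge0$ be smooth, compactly supported and equal to one on $[-2,3]$. Then $F_s=F*k_s+C_7s^\beta\chi_1$ is non-negative, with $\int|F_s-F|\le Cs^\beta$ and $\int|F_s'''|\le Cs^{\beta-3}$. By Lemma \ref{lem:root} and $(\sqrt F-\sqrt{F_s})^2\le|F-F_s|$,
\[
\big\|\Delta_s^2\sqrt F\big\|_{L^2(\R)}\le4\|F-F_s\|_{L^1(\R)}^{1/2}+\big\|\Delta_s^2\sqrt{F_s}\big\|_{L^2(\R)}\le Cs^{\beta/2}.
\]
Integrating over the other coordinates shows that \eqref{eq:reduction} holds with $\omega(s)=s^\beta$. The choice $R=n^{1/(\beta+d)}$ gives $T_n(\lambda_0)\le Cn^{d/(\beta+d)}=Cn\rho_n^2$. $\square$

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

Let $c_*$ be the infimum of $\||P|-\sqrt{1+z^\nu}\|_{L^2[0,1]}$ over affine $P$. The infimum is attained, and $1+z^\nu$ is not the square of an affine function, so $0<c_*\le\sqrt2$. For an integer $m\ge1$, put $\theta=c_*/(12m^5)$. We claim that every polynomial $P$ of degree less than $m$ satisfies
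\begin{equation}\label{eq:poly}
\big\||P|-\sqrt{\theta^\nu+z^\nu}\big\|_{L^2[0,1]}\ge\tfrac12c_*\theta^{(\nu+1)/2}.
\end{equation}
This is clear if the left side exceeds one. Otherwise $\|P\|_{L^2[0,1]}\le3$, and \eqref{eq:markov} gives $|P''|\le12m^5$. So on $[0,\theta]$ the polynomial is within $6m^5\theta^2=c_*\theta/2$ of an affine function. By scaling, the distance in $L^2[0,\theta]$ is at least $c_*\theta^{(\nu+1)/2}-\frac12c_*\theta^{3/2}$. This proves \eqref{eq:poly}, since $\nu\le2$ and $\theta\le1$.

Take $m=\lceil C_8\log n\rceil$ and $r=\eta/\theta$. Choose $(R,h)$ for which the expression in \eqref{eq:T} is at most $2T_n\le6n$. If $R>1/r$, then $2T_n\ge(\theta/\eta)^d$, as required.

Otherwise $r\le1/R\le1$. Fourier inversion and Cauchy--Schwarz give
\[
|\partial_1^mh|\le R^{m+d/2}\nR{h}\le R^m\sqrt{6n}.
\]
Fix $x'\in[0,1]^{d-1}$. On $[0,1]$, the function $z\mapsto r^{-\nu/2}h(rz,x')$ is within $r^{-\nu/2}\sqrt{6n}/m!$ of a polynomial of degree less than $m$. Since $\eta^\nu\ge1/n$, a large $C_8$ makes this error at most $\frac14c_*\theta^{(\nu+1)/2}$. Also $r^{-\nu}\lambda_0(rz,x')=\theta^\nu+z^\nu$. So \eqref{eq:poly} gives
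\[
\int_0^r\big(|h|-\sqrt{\lambda_0}\big)^2dx_1\ge\frac{c_*^2}{16}(r\theta)^{\nu+1}=\frac{c_*^2}{16}\eta^{\nu+1}.
\]
Integrating over $x'$ yields $2T_n\ge cn\eta^{\nu+1}\ge c\eta^{-d}$. $\square$

\end{document}
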